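# Informative Relationship Identification: A Sharp ε log(1/ε) Law for Gaussian Tasks with Arbitrary Exclusive Features

Claude

*Autonomous unpublished manuscript*

## Highlights

- With Gaussian shared weights and full-rank designs, the task covariance (plus the noise level) can be estimated in average relative error despite arbitrary sparse exclusive features. No bound on its eigenvalues is needed.
- The result covers every rationally parametrized relationship model. For sparse relations, the number of features need only grow logarithmically with the number of tasks.
- In the worst case, an $\varepsilon$ fraction of exclusive weights that depend on the shared weights leaves an ambiguity of $(4+o(1))\,\varepsilon\log(1/\varepsilon)$.

## Abstract

Informative relationship learning writes the $d\times m$ weight matrix of $m$ regression tasks as $H+P$, with $P$ sparse, and seeks the task covariance of $H$ alone. We determine how well this can be done. We assume Gaussian rows of $H$ and a full-rank design for each task. An $\varepsilon$ fraction of the entries of $P$ are arbitrary and may depend on $H$. The target is the task covariance plus the least-squares noise level, and the loss is relative error averaged over the directions of task space.

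For every rationally parametrized family of covariances, we construct a confidence region of diameter $(4+o(1))\,\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$, plus a sampling term. No eigenvalue or incoherence condition is placed on the covariance. With $k$ relations per task, the sampling term is $O(\sqrt{k\log(md)/d})$. The same procedure approximates the predictor that knows both the covariance and $P$.

The constant 4 is optimal for confidence regions when there are many tasks, even if each task is correlated with at most four others. For point estimation it is optimal within a factor of two. The results are information-theoretic: we give no polynomial-time algorithm.

*Keywords:* Multi-task Learning, Relationship Learning, Sparse Learning, Cellwise Contamination

## 1. Introduction

Multi-task relationship learning describes related tasks by a covariance matrix $\Omega$ and learns it from data [2, 3]. Chang et al. [1] argue that $\Omega$ should describe only the knowledge that tasks share. They decompose the weights as $W=H+P$, let $P$ hold each task's exclusive features, and call the covariance of $H$ the *informative relationship*. They interpret it through mutual information and make it sparse when tasks are numerous.

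Their theory bounds the errors in $H$ and $P$ under a restricted eigenvalue condition. It gives no error bound for $\Omega$. This leaves open whether the informative relationship is determined by the data at all.

Two difficulties arise. First, when $m$ is large, every feature may be exclusive to some task. Then no row of $W$ is a clean sample of the shared knowledge.

Second, tasks help one another through the directions in which $\Omega$ is small. Correlations $0.99$ and $1-10^{-10}$ are close as numbers but carry very different amounts of information. An estimate must therefore be accurate in *relative* terms. Assuming a bounded condition number would exclude the most strongly related tasks.

We resolve both difficulties for Gaussian shared weights and full-rank designs. Our contributions are as follows.

- We give a procedure, not computationally efficient, that estimates the relationship, the exclusive features and the weights. Its bounds depend on the model only through a count of its parameters and algebraic complexity (Theorems 1 and 2).
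- We show that exclusive features depending on $H$ can forge a relationship error of $(4-o(1))\,\varepsilon\log(1/\varepsilon)$, matching the upper bound (Theorem 3). The logarithm arises because the *position* of an exclusive feature can act as a codeword.
- For sparse relations and sufficiently many tasks, we determine the minimax rate, up to the form of the logarithm in the sampling term (Theorem 4).

**Notations:** $\|A\|_0$ counts nonzero entries. $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the spectral, Frobenius and trace norms. For $M\succeq0$, put $\langle A,B\rangle_M=\operatorname{tr}(AMB^T)$ and $\|A\|_M^2=\langle A,A\rangle_M$. We write $x_+=\max(x,0)$ and TV for total variation distance. The letters $c,C$ denote positive absolute constants.

## 2. Related work

### 2.1. Robust multi-task learning and cellwise contamination

Decompositions into shared and specific weights appear in [4, 5, 6]. Their guarantees use incoherence, restricted eigenvalue or spikiness conditions.

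From the viewpoint of $\Omega$, the matrix $P$ is cellwise contamination [7]; see [8] for a recent survey. Loh and Tan [9] bound the entrywise error of robust pairwise covariances by order $\varepsilon+\sqrt{\log m/d}$. Such bounds give relative accuracy only after division by the smallest eigenvalue. The cellwise minimum covariance determinant estimator [10] has breakdown guarantees. Liu et al. [11] study mean estimation through couplings that change few coordinates, as our lower bound does.

Affine equivariance of an estimator conflicts with cellwise robustness [8]. We show that a uniform guarantee in an affine-invariant *loss* is nevertheless possible. When whole rows are contaminated, the optimal Gaussian error is of order $\varepsilon$, with no logarithm [12].

### 2.2. Multi-task relationship learning

The models in [2, 3] learn a dense or sparse task covariance without an exclusive component. Minimax rates for uncontaminated sparse covariance matrices are given in [13], where the relative losses require eigenvalue bounds.

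Some condition-free results are known for uncontaminated Gaussian graphical models. The graph can be recovered from logarithmically many samples under a minimum edge strength [14]. The distribution can be learned in TV with a sample size proportional to the number of parameters [15]. Our averaged loss needs only about as many rows as there are parameters *per task*. We know of no earlier condition-free bound of this kind for sparse covariances, even when $P=0$.

Our tools are classical. They are estimation by pairwise tests [16], the support union bound of sparse regression [17], and Warren's count of sign patterns [18, 19], which [20] also applies to matrix computations. The lower bound uses soft covering [21, 22]. Encoding a message in the position of a nonzero entry is the idea behind sparse superposition codes [23].

## 3. Methods

### 3.1. Model and Relationship Distance

Task $i$ has responses $y_i=X_i^Tw_i+\xi_i$, where $X_i\in\mathbb R^{d\times n_i}$ is fixed and $X_iX_i^T\succ0$. The weights are $W=[w_1,\dots,w_m]=H+P$, with $m\ge2$. The rows of $H$ are independent $N(0,\Omega)$ vectors. The noises $\xi_i\sim N(0,\sigma^2I)$ are independent of each other and of $H$, and $\sigma\ge0$ is known.

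Put $\nu^2=\sigma^2/\min_i\lambda_{\min}(X_iX_i^T)$. Compute each task's least-squares estimate and add independent Gaussian noise with covariance $\nu^2I-\sigma^2(X_iX_i^T)^{-1}$. Nothing is added for orthogonal designs of equal scale. The resulting matrix is

$$Y=G+P,\qquad\text{rows of }G\text{ i.i.d. }N(0,\Sigma),\qquad \Sigma=\Omega+\nu^2I. \tag{1}$$

Our target is $\Sigma$, which equals $\Omega$ when $\sigma=0$.

For $\Sigma,\Sigma'\succ0$, let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. Define

$$\ell(\Sigma,\Sigma')=\frac1m\sum_j(1-\mu_j)_+,\qquad \operatorname{dist}(\Sigma,\Sigma')=\max\{\ell(\Sigma,\Sigma'),\ell(\Sigma',\Sigma)\}. \tag{2}$$

Thus $\ell$ is the average fraction of variance missed by $\Sigma'$, in coordinates where $\Sigma=I$.

To connect this distance with information, take two disjoint groups of tasks with canonical correlations $\varrho_j$. Their mutual information is $-\frac12\sum_j\log(1-\varrho_j^2)$. Let $n_\gamma(\Sigma)$ count the correlations with $\varrho_j\ge1-\gamma$.

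**Proposition 1.**

1. *The function $\operatorname{dist}$ is a metric bounded by 1. It is unchanged by inverting both matrices or by a common change of basis.*
2. $\|\Sigma-\Sigma'\|_*\le2m\max(\|\Sigma\|,\|\Sigma'\|)\operatorname{dist}(\Sigma,\Sigma')$.
3. *For any two disjoint groups and every $0<\gamma<1/4$,*
$$n_{4\gamma}(\Sigma')\ge n_\gamma(\Sigma)-6m\operatorname{dist}(\Sigma,\Sigma').$$

The distance therefore controls the number of shared directions at every level of information, however high.

### 3.2. Proposed Method

Let $\mathcal F$ be a family of positive definite matrices, all satisfying $\Sigma\succeq\nu^2I$. For an integer $q\ge1$, define the test matrices

$$M_q(\Sigma,\Sigma')=\Sigma^{-1}\big(I+(\Sigma'\Sigma^{-1})^q\big)^{-1},$$

$$Q(\Sigma,\Sigma')=(\Sigma^{-1}-2M_1)\,\Sigma\,(\Sigma^{-1}-2M_1),$$

where $M_1=M_1(\Sigma,\Sigma')=(\Sigma+\Sigma')^{-1}$.

Fix a sparsity level $K$ and thresholds $\alpha,\beta\ge0$. Consider the conditions

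$$\big|\,\|G\|_M^2-d\operatorname{tr}(M\Sigma)\big|\le\alpha, \tag{3}$$

$$\langle G,D\rangle_M^2\le\beta\|D\|_M^2\quad\text{whenever }\|D\|_0\le2K. \tag{4}$$

Condition (3) asks that $G$ have the energy predicted by $\Sigma$. Condition (4) asks that no sparse matrix explain much of that energy.

A pair $(G,\Sigma)$ with $\Sigma\in\mathcal F$ is **typical** if, for every $\Sigma'\in\mathcal F$,

- (3) and (4) hold for each of $M_1(\Sigma,\Sigma')$, $M_{md}(\Sigma,\Sigma')$ and $M_{md}(\Sigma',\Sigma)$;
- (3) holds for $Q(\Sigma,\Sigma')$.

The estimator is any solution of

$$\text{find }(\hat P,\hat\Sigma)\quad\text{s.t.}\quad\|\hat P\|_0\le K,\quad(Y-\hat P,\hat\Sigma)\text{ is typical}. \tag{5}$$

If there is no solution, we return an arbitrary member of $\mathcal F$. The set of all feasible $\hat\Sigma$ is our confidence region.

The estimated and oracle weights are

$$\hat W=Y-\nu^2(Y-\hat P)\hat\Sigma^{-1},\qquad W^\circ=Y-\nu^2(Y-P)\Sigma^{-1}.$$

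For fixed $P$, the oracle $W^\circ$ is the posterior mean of $W$ given $Y$ when both $\Omega$ and $P$ are known.

**Theorem 1.** *Let $(G,\Sigma)$ and $(G',\Sigma')$ be typical, with $\|G-G'\|_0\le2K$. Put $\delta=(2\alpha+\beta+1)/(md)$. Then*

$$\operatorname{dist}(\Sigma,\Sigma')\le\delta,\qquad \|G-G'\|^2_{(\Sigma+\Sigma')^{-1}}\le4\beta,$$

$$\nu^2\|G\Sigma^{-1}-G'\Sigma'^{-1}\|_F^2\le36\,md\,\delta.$$

*In particular, the confidence region always has diameter at most $\delta$.*

## 4. Properties

### 4.1. Basic Assumption

**Assumption 1.** We have $\|P\|_0\le K=\lfloor\varepsilon md\rfloor$ for a known $\varepsilon\in[0,1/2]$. Otherwise $P$ is arbitrary and may depend on $H$.

**Assumption 2.** We have $\Sigma\in\mathcal F$, and $\mathcal F$ is a union of $J$ sets of the form $\{F(\theta)/f(\theta):\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^p$. The entries of $F$ and the scalar $f$ are polynomials of degree at most $\Delta$, and $f$ does not vanish on $\Theta$. Here $p,\Delta\ge1$.

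The complexity of the family is

$$\Gamma=\log J+p\log(2\Delta md).$$

Counting supports and parameters gives the following values.

| Model for $\Omega$ | $\Gamma$ |
|---|---|
| At most $k$ nonzeros per row of $\Omega$, or of $\Omega^{-1}$ | $O(mk\log(md))$ |
| Unknown directed acyclic graph with at most $k$ parents per task | $O(mk\log(md))$ |
| Rank $r$ plus diagonal | $O(mr\log(md))$ |
| Unrestricted | $O(m^2\log(md))$ |

### 4.2. Theoretical Analysis

Put $L_\varepsilon=\log(e/(2\varepsilon))$ and

$$\varphi(\varepsilon)=4\varepsilon\big(L_\varepsilon+\sqrt{L_\varepsilon}+1\big),\qquad\varphi(0)=0.$$

Then $\varphi(\varepsilon)=(4+o(1))\,\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$.

**Theorem 2.** *Consider model (1) under Assumptions 1 and 2. For $t>0$ and a large absolute constant $C_0$, set*

$$x=C_0(\Gamma+t),\qquad\alpha=2\sqrt{mdx}+8x,\qquad\beta=md\,\varphi(\varepsilon)+8x.$$

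*With probability at least $1-e^{-t}$, the true pair $(P,\Sigma)$ solves (5), and every solution satisfies*

$$\operatorname{dist}(\hat\Sigma,\Sigma)\le\delta\le\varphi(\varepsilon)+4\sqrt{\frac{x}{md}}+\frac{25x}{md}, \tag{6}$$

$$\frac1{md}\|\hat P-P\|^2_{(\Sigma+\hat\Sigma)^{-1}}\le4\varphi(\varepsilon)+\frac{32x}{md}, \tag{7}$$

$$\frac1{md}\|\hat W-W^\circ\|_F^2\le36\,\nu^2\delta. \tag{8}$$

The right-hand sides involve neither the eigenvalues of $\Omega$ nor the magnitudes in $P$. For comparison with (8), the single-task estimate $Y$ has mean squared error $\nu^2$ per entry.

The next theorem shows that the leading term of (6) is sharp. Each $o(1)$ depends only on $\varepsilon$ and vanishes as $\varepsilon\to0$.

**Theorem 3.** *There is an $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $m\ge\varepsilon^{-2}$ and $\nu\ge0$. There are $\Omega_-,\Omega_+\succ0$, with the same support and at most five nonzeros per row, such that:*

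1. $\operatorname{dist}(\Omega_-+\nu^2I,\ \Omega_++\nu^2I)\ge(4-o(1))\,\varepsilon\log(1/\varepsilon)$.
2. *For every $d\ge\varepsilon^{-3/2}\log m$, there are joint laws of $(H,P)$ under $\Omega_-$ and $\Omega_+$ for which every task has at most $\varepsilon d$ exclusive features and the two laws of $W$ are within TV distance $1/m$.*

*Consequently, for such $d$, every estimator has expected error at least $(2-o(1))\,\varepsilon\log(1/\varepsilon)$ under one of the two laws. Every confidence region with coverage $0.9$ has diameter at least $(4-o(1))\,\varepsilon\log(1/\varepsilon)$ with probability at least $0.8-1/m$.*

Finally, let $\mathcal R$ be the minimax value of $\mathbb E\operatorname{dist}(\hat\Sigma,\Sigma)$ under Assumption 1, over all $\Omega\succ0$ with at most $k$ nonzeros per row.

**Theorem 4.** *Let $5\le k\le m$ and $m\ge2000$. Suppose that either $\varepsilon=0$, or $0<\varepsilon\le\varepsilon_0$ and $m\ge\varepsilon^{-2}$. Then, for every $d$,*

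$$c\min\Big\{1,\ \varepsilon\log\frac1\varepsilon+\sqrt{\frac{k\log(em/k)}d}\Big\}\le\mathcal R\le C\min\Big\{1,\ \varepsilon\log\frac1\varepsilon+\sqrt{\frac{k\log(md)}d}\Big\}.$$

Here $\varepsilon\log(1/\varepsilon)$ is read as 0 when $\varepsilon=0$. The bounds agree up to constants when, for example, $k\le\sqrt m$ and $d\le m^{10}$.

## 5. Proofs and Analysis

### 5.1. Proof of Proposition 1

The bound by 1 and the invariances follow from (2). The distance vanishes only when all $\mu_j=1$. Whitening $\Sigma$ gives

$$m\,\ell(\Sigma,\Sigma')=\max\{\operatorname{tr}M(\Sigma-\Sigma'):0\preceq M\preceq\Sigma^{-1}\}. \tag{9}$$

This maximum cannot increase under $\Sigma\mapsto U\Sigma U^T$ when $U$ has full row rank. Indeed, $M\preceq(U\Sigma U^T)^{-1}$ implies $U^TMU\preceq\Sigma^{-1}$.

For the triangle inequality, take $\Sigma_1,\Sigma_2,\Sigma_3$. Whiten $\Sigma_1$ and project onto the eigendirections where $\Sigma_3$ is less than 1. This preserves (9) for $(\Sigma_1,\Sigma_3)$, which becomes $\operatorname{tr}(I-\Sigma_3)$, and does not increase it for the other pairs.

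Let $S$ be $\Sigma_2$ with its eigenvalues capped at 1, and put $M=S\Sigma_2^{-1}$. Then $M\preceq I$ and $M\preceq\Sigma_2^{-1}$, so

$$\operatorname{tr}(I-\Sigma_3)\le\operatorname{tr}(I-S)+\operatorname{tr}M(\Sigma_2-\Sigma_3).$$

The two terms are at most the maxima (9) for $(\Sigma_1,\Sigma_2)$ and $(\Sigma_2,\Sigma_3)$. This proves part 1.

For part 2, use (9) with $M$ equal to $\|\Sigma\|^{-1}$ times the projection onto the positive eigenspace of $\Sigma-\Sigma'$. Then exchange the two matrices and add.

For part 3, write $v=v_1+v_2$, with $v_1,v_2$ supported on the two groups. The eigenvalues of $v^T\Sigma v$ relative to $v_1^T\Sigma v_1+v_2^T\Sigma v_2$ are $1\pm\varrho_j$ and 1. Hence $n_\gamma(\Sigma)$ is the largest dimension of a subspace on which

$$v^T\Sigma v\le\gamma(v_1^T\Sigma v_1+v_2^T\Sigma v_2).$$

By (2), each of the inequalities $v^T\Sigma'v\le2v^T\Sigma v$ and $v^T\Sigma v\le2v^T\Sigma'v$ holds on a subspace of codimension at most $2m\operatorname{dist}(\Sigma,\Sigma')$. Impose the first on $v$ and the second on both $v_1$ and $v_2$. ∎

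### 5.2. Proof of Theorem 1

Put $\Lambda=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Then

$$\Sigma^{1/2}M_q\Sigma^{1/2}=(I+\Lambda^q)^{-1},\qquad\Sigma^{1/2}Q\Sigma^{1/2}=(\Lambda-I)^2(\Lambda+I)^{-2}.$$

Since $1+\mu^q\ge\max(1,\mu)$,

$$0\prec M_q\preceq\Sigma^{-1},\qquad M_q\preceq\Sigma'^{-1},\qquad0\preceq Q\preceq\Sigma^{-1}. \tag{10}$$

We have $(1-\mu)\mu^q\le1/q$ for $\mu\le1$, and $\mu^q\ge q(\mu-1)$ for $\mu\ge1$. Thus $(1-\mu)/(1+\mu^q)\ge(1-\mu)_+-1/q$. Also $(\mu-1)^2/(\mu+1)^2\le1-\min(\mu,1/\mu)$. Summing over eigenvalues gives

$$\operatorname{tr}M_q(\Sigma-\Sigma')\ge m\,\ell(\Sigma,\Sigma')-\frac mq,\qquad\operatorname{tr}(Q\Sigma)\le2m\operatorname{dist}(\Sigma,\Sigma'). \tag{11}$$

Write $D=G-G'$.

**Relationship.** Both pairs are tested with $M=M_{md}(\Sigma,\Sigma')$. By (4),

$$\|G\|_M^2-\|G'\|_M^2=2\langle G,D\rangle_M-\|D\|_M^2\le2\sqrt\beta\,\|D\|_M-\|D\|_M^2\le\beta.$$

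By (3), $d\operatorname{tr}M(\Sigma-\Sigma')\le\beta+2\alpha$. Now (11) gives $\ell(\Sigma,\Sigma')\le\delta$. The reverse bound follows by symmetry.

**Exclusive features.** Both pairs are tested with $M=M_1$, so

$$\|D\|_M^2=\langle G,D\rangle_M-\langle G',D\rangle_M\le2\sqrt\beta\,\|D\|_M.$$

**Weights.** Still with $M=M_1$,

$$G\Sigma^{-1}-G'\Sigma'^{-1}=G(\Sigma^{-1}-2M)+2DM-G'(\Sigma'^{-1}-2M).$$

Because $\nu^2I\preceq\Sigma$, (3) and (11) give

$$\nu^2\|G(\Sigma^{-1}-2M)\|_F^2\le\|G\|^2_{Q(\Sigma,\Sigma')}\le2md\delta+\alpha.$$

The third term obeys the same bound. Since $\nu^2M\preceq I/2$, the middle term satisfies $\nu^2\|2DM\|_F^2\le2\|D\|_M^2\le8\beta$. The total is therefore at most $3(4md\delta+2\alpha+8\beta)\le36md\delta$. ∎

### 5.3. Proof of Theorem 2

By Theorem 1, it suffices to show that the true pair $(G,\Sigma)$ is typical with the stated probability.

The family $\mathcal F$ need not have a finite net. We instead cover the whitened test matrices, which are bounded. The size of the cover will not depend on the coefficients of the functions involved, and this is what removes the condition number.

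**Lemma 1.** *Let $g_1,\dots,g_n:\Theta\to[-1,1]$ be rational functions on $\Theta\subseteq\mathbb R^p$. Suppose their numerators and nonvanishing denominators have degree at most $\Delta'\ge1$. If $1/h$ is a positive integer, there is a set of at most $(C\Delta'n/h)^p$ points of $\Theta$ such that every $\theta\in\Theta$ has a point $\theta_0$ in the set with $\max_i|g_i(\theta)-g_i(\theta_0)|\le h$.*

*Proof.* Warren's theorem, in the form given in [19], says that $s\ge p$ real polynomials of degree at most $\Delta''$ in $p$ variables realize at most $(8e\Delta''s/p)^p$ sign vectors in $\{-,0,+\}^s$. For $s<p$ there are at most $3^p$.

Write $g_i=f_i/f_i'$. For each $v\in h\mathbb Z\cap[-1,1]$, the sign of $g_i-v$ is that of $(f_i-vf_i')f_i'$. These are at most $3n/h$ polynomials of degree at most $2\Delta'$. Choose one point for each sign vector realized on $\Theta$. ∎

We also use the Laurent–Massart inequalities [24]. If $z$ is standard Gaussian, $0\preceq\Psi\preceq I$ and $\operatorname{tr}\Psi\le\kappa$, then each of

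$$z^T\Psi z-\operatorname{tr}\Psi\le2\sqrt{\kappa y}+2y,\qquad z^T\Psi z-\operatorname{tr}\Psi\ge-2\sqrt{\kappa y} \tag{12}$$

fails with probability at most $e^{-y}$.

**Step 1: quadratic forms.** Write the rows of $G$ as $\Sigma^{1/2}z_a$, and stack the $z_a$ into a standard Gaussian $z\in\mathbb R^{md}$.

Condition (3) reads $|z^T\Psi z-\operatorname{tr}\Psi|\le\alpha$, where $\Psi$ has $d$ diagonal blocks equal to $\Sigma^{1/2}M\Sigma^{1/2}$.

For (4), fix a set of $2K$ entries, and let $S_a$ be its part in row $a$. The supremum of $\langle G,D\rangle_M^2/\|D\|_M^2$ over $D$ supported there is $z^T\Psi z$, where $\Psi$ now has blocks

$$\Psi_a=\Sigma^{1/2}M_{\cdot S_a}(M_{S_aS_a})^{-1}M_{S_a\cdot}\Sigma^{1/2}.$$

The block is zero when $S_a$ is empty. We have $\Psi_a\preceq\Sigma^{1/2}M\Sigma^{1/2}$, so (10) gives $0\preceq\Psi\preceq I$ in both cases.

In the second case, $\operatorname{tr}\Psi\le\operatorname{rank}\Psi\le\kappa:=2\varepsilon md$. The number of supports is $\binom{md}{2K}\le e^{\kappa L_\varepsilon}$. If $K=0$, condition (4) holds trivially.

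**Step 2: nets.** Fix one piece of $\mathcal F$, one type of test matrix and, for (4), one support. The true $\Sigma$ is fixed, and $\Sigma'=F(\theta)/f(\theta)$ varies.

For rational matrices written over a common denominator, multiplication adds degrees. Inversion multiplies the degree by at most $m$, by Cramer's rule. Hence each test matrix has degree at most $2m^3d\Delta$. The $dm^2$ block entries of $\Psi$ have degree at most $4m^4d\Delta$. Every inverted matrix is nonsingular, so no denominator vanishes.

Apply Lemma 1 with $h=1/(m^2d)$. We obtain a net of size at most $\exp(Cp\log(2\Delta md))$. Every $\Psi$ has a net point $\Psi_0$ with

$$\|\Psi-\Psi_0\|\le\frac1{md},\qquad|\operatorname{tr}(\Psi-\Psi_0)|\le1.$$

**Step 3: union bound.** Apply (12) with $y=x$ to the nets for (3) and to $\Psi=I$. Apply its upper inequality with $y=x+\kappa L_\varepsilon$ to the nets for (4). The total failure probability is at most $12e^{C\Gamma-x}\le e^{-t}$ for large $C_0$. We also have $x\ge1$.

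On the remaining event, $\|z\|^2\le2md+3x$. Replacing $\Psi_0$ by $\Psi$ therefore changes the quadratic form by at most $5x$. The deviation in (3) is at most

$$2\sqrt{mdx}+2x+5x+1\le\alpha.$$

The supremum in (4) is at most

$$\kappa+2\sqrt{\kappa(x+\kappa L_\varepsilon)}+2(x+\kappa L_\varepsilon)+5x\le2\kappa\big(L_\varepsilon+\sqrt{L_\varepsilon}+1\big)+8x=\beta.$$

Thus $(G,\Sigma)$ is typical. ∎

### 5.4. Proof of Theorem 3

We first show that choosing one of $N$ vectors can imitate Gaussian noise of total variance nearly $2\log N$. We then build a sparse relationship in which a single exclusive feature makes that choice.

For large $N$, put

$$L=\log N,\qquad\eta=L^{-1/4},\qquad r=\lfloor2(1-2\eta)L/\eta\rfloor,\qquad R=\lceil L^2\rceil.$$

Take the least large $N$ with $(1+\eta)^2/(NR)\le\varepsilon$. As $\varepsilon\to0$,

$$NR=\frac{1+o(1)}\varepsilon,\qquad L=(1-o(1))\log\frac1\varepsilon,\qquad r=o(R). \tag{13}$$

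**Step 1: a codebook.** The next lemma is a case of soft covering [21, 22]. We prove it to obtain the error rate we need.

**Lemma 2.** *There are $c_1,\dots,c_N\in\mathbb R^r$ with the following property. If $z\sim N(0,I_r)$ and $j$ is independent and uniform, then $z+c_j$ is within TV distance $\zeta=2e^{-\sqrt L/8}$ of $N(0,(1+\eta)I_r)$.*

*Proof.* Draw the $c_j$ independently from $N(0,\eta I_r)$. Let $e^{\iota(c,y)}$ be the density of $N(c,I_r)$ relative to $N(0,(1+\eta)I_r)$. Its mean over $c$ is 1.

Split this density according to whether $\iota\le(1-\eta)L$. When $c$ and $y$ are independent, the truncated part has second moment at most $e^{(1-\eta)L}$. Apply Cauchy–Schwarz to the average of the truncated parts, and the triangle inequality to the rest. The expected TV distance is then at most

$$\tfrac12e^{-\eta L/2}+\Pr\{\iota(c,c+z)>(1-\eta)L\}.$$

Factoring a difference of squares gives

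$$\iota(c,c+z)=\frac r2\log(1+\eta)+\frac12\Big(\frac{\|c+z\|^2}{1+\eta}-\|z\|^2\Big)\ \overset{\rm law}{=}\ \frac r2\log(1+\eta)+\sqrt{\frac\eta{1+\eta}}\sum_{l=1}^rg_lg_l',$$

where the $g_l,g_l'$ are independent standard normals. The first term is at most $(1-2\eta)L$.

Since $\mathbb Ee^{sgg'}=(1-s^2)^{-1/2}$, Markov's inequality with $s=\eta/4$ bounds the probability by

$$e^{-s\eta L}(1-s^2\eta)^{-r/2}\le e^{-s\eta L+2s^2L}=e^{-\sqrt L/8}.$$

Some codebook does at least as well as the expectation. ∎

For small $\varepsilon$ we have $\zeta\le1/R$.

**Step 2: a sparse block.** Create $B=N(R+2r)$ tasks, identified with the unit vectors of $\mathbb R^B$. Give each a label in $\mathbb R^r$, where $j\le N$, $l\le r$ and $n\le R$:

- task $u_{jl}$ has label $e_l$;
- task $v_{jl}$ has label $\sum_{l'\le l}c_{jl'}e_{l'}$;
- task $o_{jn}$ has label $c_j$.

Let $A\in\mathbb R^{r\times B}$ have these labels as columns. With $v_{j0}=0$ and $o_{j0}=v_{jr}$, let $V$ have the $B-r$ columns

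$$u_{jl}-u_{j-1,l}\ \ (j\ge2),\qquad v_{jl}-v_{j,l-1}-c_{jl}u_{jl},\qquad o_{jn}-o_{j,n-1}.$$

Put $E=[u_{11},\dots,u_{1r}]$. After reordering, $[V\ E]$ is triangular with unit diagonal. Also $AV=0$ and $AE=I_r$. Hence the range of $V$ is $\ker A$.

For $T,\lambda>0$, define

$$\Omega(\lambda)=T^2VV^T+\lambda EE^T\succ0.$$

Each task shares a column of $V$ with at most four other tasks. Thus each row of $\Omega(\lambda)$ has at most five nonzeros, and the support does not depend on $\lambda$.

**Step 3: a coupling.** Let $\lambda\in\{1,1+\eta\}$. We claim that for large $T$, the laws $N(0,\Omega(\lambda))$ and $N(0,\Omega((1+\eta)\lambda))$ can be coupled so that each coordinate differs with probability at most $\varepsilon/(1+\eta)$.

Write a sample of the first law as $h=TVg+Ez$, with independent $g\sim N(0,I)$ and $z\sim N(0,\lambda I_r)$. Choose $j$ uniformly. By Lemma 2 and maximal coupling, there is $z'\sim N(0,(1+\eta)\lambda I_r)$ that equals $z+\sqrt\lambda c_j$ with probability at least $1-\zeta$. We construct it independently of $g$.

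Choose further independent uniform indices $n\le R$ and $j'\le N$, and set

$$b=\sqrt\lambda\,o_{jn}+\sum_{l=1}^r(z'-z-\sqrt\lambda c_j)_l\,u_{j'l}.$$

Each coordinate of $b$ is nonzero with probability at most $\max\{1/(NR),\zeta/N\}=1/(NR)$.

Since $Ab=z'-z$, we have $Ez+b-Ez'=Vw$ for some random vector $w$. The pair $(w,z')$ is independent of $g$, and

$$h+b=TV(g+w/T)+Ez'.$$

Conditioning on $(w,z')$ shows that the TV distance from $h+b$ to $N(0,\Omega((1+\eta)\lambda))$ is at most $\mathbb E\min(1,\|w\|/T)$. The law of $w$ does not depend on $T$, so this tends to zero as $T\to\infty$.

Choose $T$ so that it is at most $\eta/(NR)$ for both values of $\lambda$. A second maximal coupling gives a vector with exactly the required law. Each of its coordinates differs from that of $h$ with probability at most $(1+\eta)/(NR)\le\varepsilon/(1+\eta)$. This proves the claim.

**Step 4: two explanations of the same weights.** Let $\Omega_-,\Omega_0,\Omega_+$ consist of $\lfloor m/B\rfloor$ diagonal copies of $\Omega(1)$, $\Omega(1+\eta)$ and $\Omega((1+\eta)^2)$, respectively. Pad each with an identity block.

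Each copy contributes $r$ eigenvalues $(1+\eta)^{-2}$ to $\Omega_+^{-1}\Omega_-$, and all other eigenvalues are 1. By (13) and $m\ge\varepsilon^{-2}$,

$$\operatorname{dist}(\Omega_-,\Omega_+)=\frac{\lfloor m/B\rfloor\,r}m\big(1-(1+\eta)^{-2}\big)\ge(4-o(1))\,\varepsilon\log\frac1\varepsilon.$$

Multiply all three matrices by a large constant. This preserves the couplings and makes the effect of adding $\nu^2I$ arbitrarily small. Part 1 follows.

Apply Step 3 independently in every row and block. Under either $\Omega_-$ or $\Omega_+$, it couples $H$ with a matrix $W$ whose rows are independent and exactly $N(0,\Omega_0)$. Put $P=W-H$.

The number of nonzeros in a column of $P$ is binomial with mean at most $\varepsilon d/(1+\eta)$. By Chernoff's bound, it exceeds $\varepsilon d$ with probability at most $e^{-\eta^2\varepsilon d/6}\le m^{-3}$, for small $\varepsilon_0$. If any column exceeds this budget, replace $P$ by 0. The two laws of $W$ are then within TV distance $2m^{-2}\le1/m$. This proves part 2.

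The data are generated from $W$ and independent noise, so their laws are equally close. By the triangle inequality, the two risks of any estimator sum to at least $1-1/m$ times the distance in part 1. A region with coverage $0.9$ contains both targets with probability at least $0.8-1/m$. ∎

**Remark (independent exclusive features).** An error of order $\varepsilon$ is unavoidable even when $P$ is independent of $H$. Use blocks of $B=\lceil2/\varepsilon\rceil\le m$ tasks, with $r=1$, all labels equal to 1, and $V$ formed from consecutive differences.

Under $\Omega(1)$, add an independent standard normal to one uniformly chosen task in each row and block. Under $\Omega(2)$, add nothing. For fixed $m$ and $d$, the shift argument of Step 3 makes the laws of $W$ arbitrarily close as $T\to\infty$. The covariances remain at distance $\lfloor m/B\rfloor/(2m)\ge c\varepsilon$.

### 5.5. Proof of Theorem 4

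For the upper bound, use Theorem 2 with $t=\log(md)$ and $\Gamma\le Cmk\log(md)$, together with $\operatorname{dist}\le1$. For this family, (5) is semialgebraic, so a measurable solution can be selected.

For the sampling term in the lower bound, take $P=0$. Put

$$s=\min(k-1,\lfloor m/2000\rfloor),\qquad g=\lfloor m/(2s)\rfloor\ge1000.$$

Form $s$ left groups and $s$ right groups of $g$ tasks each. Join every left group to every right group by a perfect matching. The resulting graph is $s$-regular and bipartite, with $n=s^2g\ge sm/4$ edges. Any remaining tasks are isolated.

There are $(g!)^{s^2}\ge(g/e)^n$ such graphs. At most $2^ng^{n/2}$ of them share at least half their edges with a given one. Greedy selection therefore gives at least $g^{n/4}$ graphs, any two of which share fewer than half their edges.

By Marcus, Spielman and Srivastava [25], every $s$-regular bipartite graph has a signed adjacency matrix $S$ with $\|S\|\le2\sqrt s$. Choose one for each selected graph, and put $\Omega_S=I+\omega S$ with $0<\omega\le1/(4\sqrt s)$. All eigenvalues lie in $[1/2,3/2]$.

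Distinct choices satisfy $2n\le\|S-S'\|_F^2\le8n$. Proposition 1 gives

$$\operatorname{dist}(\Omega_S,\Omega_{S'})\ge\frac{\omega\|S-S'\|_F^2}{3m\|S-S'\|}\ge\frac{\omega\sqrt s}{24}.$$

The Kullback–Leibler divergence between the corresponding laws of $H$ is at most $Cd\omega^2n$. Choose $\omega^2=\min\{1/(16s),\ c\log g/d\}$. Fano's inequality then gives risk at least $c\min\{1,\sqrt{s\log g/d}\}$, even when $H$ is observed.

We have $s\log g\ge ck\log(em/k)$. As in Section 5.4, a common rescaling transfers the bound from $\Omega$ to $\Omega+\nu^2I$.

It remains to treat the term $\varepsilon\log(1/\varepsilon)$ for $\varepsilon>0$. If $d\ge\varepsilon^{-3/2}\log m$, Theorem 3 supplies it. Otherwise the sampling bound is already at least $c\varepsilon^{3/4}$, which dominates it up to a constant. ∎

## 6. Discussion

The constant 4 has a simple interpretation. The position of an exclusive feature carries about $\log(1/\varepsilon)$ nats, and each nat can imitate two units of whitened Gaussian variance. Two competing explanations can each spend $\varepsilon md$ positions. Theorem 2 shows that no ill-conditioning allows more than this to first order. Theorem 3 shows that a sparse relationship can allow all of it, while the weights still look Gaussian.

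Several limitations remain.

- We do not know how to solve (5) in polynomial time.
- Each task needs a full-rank design, and hence $n_i\ge d$.
- The distance is an average over directions. It does not certify any single pairwise relation.
- The constant is exact for confidence regions. For point estimation we place it only between 2 and 4.
- The logarithmic lower bound lets $P$ depend on $H$. For independent $P$, our bounds differ by a factor of order $\log(1/\varepsilon)$.

## 7. Conclusion

With Gaussian shared weights and full-rank designs, the informative relationship can be learned in average relative error, down to the noise level, without eigenvalue conditions. The sampling cost is governed by the number of relationship parameters per task. The worst-case ambiguity left by an $\varepsilon$ fraction of arbitrary exclusive weights is $(4+o(1))\,\varepsilon\log(1/\varepsilon)$.
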